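\documentclass[12pt]{amsart}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[margin=1.1in]{geometry}

\newtheorem{thm}{Theorem}[section]
\newtheorem{lem}[thm]{Lemma}
\newtheorem{prp}[thm]{Proposition}
\newtheorem{fct}[thm]{Fact}
\theoremstyle{definition}
\newtheorem{dfn}[thm]{Definition}

\newcommand{\R}{\mathbb R}
\newcommand{\Q}{\mathbb Q}
\newcommand{\cR}{\mathcal R}
\newcommand{\cS}{\mathcal S}
\newcommand{\cH}{\mathcal H}
\newcommand{\cU}{\mathcal U}
\DeclareMathOperator{\Hom}{Hom}
\DeclareMathOperator{\spn}{span}

\title{On neural networks with mixed activations}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}

\begin{abstract}
We determine which restricted analytic activations can be added to an arbitrary o-minimal neural network without destroying learnability: away from a discrete set of singular points, exactly the differentially algebraic ones. For every other analytic function we construct an o-minimal sigmoid with which it forms an unlearnable network with two hidden nodes and one weight. For the converse, we prove that every o-minimal expansion of the real field stays o-minimal when one adds a solution, on a compact interval, of a smooth definable system of ordinary differential equations.
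\end{abstract}

\maketitle

\section{Introduction and Preliminaries}

\subsection{Introduction}

Recall that a function $f$, analytic on an open interval $I$, is \emph{differentially algebraic} if $Q(t,f(t),\dots,f^{(s)}(t))\equiv0$ for some nonzero real polynomial $Q$, and \emph{differentially transcendental} otherwise. Elementary and elliptic functions are of the first kind. By H\"older's theorem, the Gamma function is of the second. For $[a,b]\subseteq I$, always with $a<b$, let $f_{[a,b]}$ be the restricted analytic function that equals $f$ on $[a,b]$ and $0$ elsewhere.

Usvyatsov \cite{Usv} bounds the sample complexity of a binary neural network with $m$ weights by
\begin{equation}\label{eq:bound}
 C\left[\frac m{\varepsilon^2}\log\frac{2m}{\varepsilon^2}+\frac1{\varepsilon^2}\log\frac4\delta\right],
\end{equation}
where $C$ depends on the network. Different nodes may carry different activations, as long as one o-minimal expansion of the real field defines them all. The recent finiteness theorem of Kratsios et al.\ \cite{KCB} rests on the same hypothesis. It is a condition on the whole collection of activations, and one would prefer to check them one at a time. The basic case is the following. We have a network to which \eqref{eq:bound} applies, and we add nodes with activation $f_{[a,b]}$. For which $f$ is this always safe?

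Something is known in each direction. Speissegger \cite{Spe} and Karpinski and Macintyre \cite{KM} showed that Pfaffian functions, which solve \emph{triangular} first order systems, can be added to any o-minimal structure. On the other hand, Rolin, Speissegger and Wilkie \cite{RSW} found two o-minimal structures with no common o-minimal expansion, and Le Gal \cite{LG} showed that one of the two can be $\R_{an}$. These results do not say which analytic functions cause the trouble. In particular, they leave open the case of differentially algebraic functions that are not Pfaffian; see Freitag \cite{Fre} for such functions.

\smallskip

In this note we locate the dividing line. Suppose first that $f$ is differentially transcendental. We construct a smooth increasing function $\sigma$, definable in an o-minimal structure and equal to $\tanh$ outside an arbitrarily short interval, such that for suitable constants $\alpha,\beta,x_0$ the classifiers
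\[
 x\longmapsto \mathbf 1\bigl[\sigma(wx)>\alpha f_{[a,b]}(x_0+wx)+\beta\bigr],\qquad w\in\R,
\]
shatter every finite subset of $\R\setminus\{0\}$. They cannot be learned even under the uniform distribution on $[0,1]$ (Theorem \ref{thm:example}). So each of the two activations satisfies \eqref{eq:bound} on its own, while together they give infinite sample complexity at $m=1$. The construction adapts Le Gal's method to a prescribed $f$.

Suppose now that $f$ is differentially algebraic, and that $[a,b]$ avoids the discrete set where its equation is singular. Then no such example exists, and \eqref{eq:bound} always survives (Theorem \ref{thm:main}). This is the harder half. It follows from a closure theorem for o-minimal structures: on compact intervals, solutions of smooth definable systems of differential equations can be added \emph{without any triangularity} (Theorem \ref{thm:ode}).

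\smallskip

The outline of the proof of the closure theorem is the one used for Pfaffian functions \cite{Wil,KM,Spe}: bound the number of connected components, then apply Wilkie's theorem of the complement. There the bound comes from Khovanskii's version of Rolle's theorem \cite{Kho}, which needs triangularity. For general polynomial systems and \emph{semialgebraic} sets, a bound follows from the o-minimality of $\R_{an}$, and Binyamini \cite{Bin} gave an effective one. Both arguments use analyticity of the sets involved, which an arbitrary o-minimal structure does not provide. Our substitute is Proposition \ref{prp:rolle}: a map whose derivative is within a small relative error of a definable invertible matrix function has fibers of bounded size.

\section{The setting}

\subsection{Networks and VC-density}

A binary network with $m$ weights is a finite composition of activations and affine maps, followed by a threshold. Each coefficient is either a constant or one of the weights $w_1,\dots,w_m$. Varying the weights gives a hypothesis class $\cH$. Its \emph{VC-density} is the infimum of all $q$ such that $\cH$ induces $O(k^q)$ labelings on sets of $k$ points.

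All structures below expand the real ordered field, and ``definable'' allows parameters. A function is \emph{o-minimal} if some o-minimal structure defines it.

\begin{fct}[\cite{JL,Usv}]\label{fct:density}
If one o-minimal structure defines all the activations of a network with $m$ weights, then $\cH$ has VC-density at most $m$, and its sample complexity is bounded by \eqref{eq:bound}.
\end{fct}

\subsection{O-minimality}

We freely use $C^1$ cell decomposition with parameters and the basic properties of dimension \cite{vdD}. In particular, a $C^1$ cell of dimension $j$ is definably $C^1$ diffeomorphic to $(0,1)^j$ and to $\R^j$, uniformly in parameters. We also need the following.

\begin{fct}[\cite{vdD,vdDM,Loi}]\label{fct:tame}
In an o-minimal structure:
\begin{enumerate}
\item Given finitely many definable families of subsets of $[0,1]^j$, for each value of the parameter there is a definable triangulation of $[0,1]^j$ compatible with the corresponding sets, with a number of simplices bounded independently of the parameter.
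\item Let $M,M'\subseteq\R^N$ be disjoint definable $C^1$ submanifolds of dimensions $k$ and $k+1$. Outside a definable set of dimension $<k$, every $y\in M$ satisfies Whitney's condition (a): if $y_i\in M'$, $y_i\to y$ and $T_{y_i}M'\to T$, then $T_yM\subseteq T$.
\item For each finite $s$, every closed definable subset of $\R^N$ is the zero set of a definable $C^s$ function on $\R^N$.
\end{enumerate}
\end{fct}

\subsection{Criteria for o-minimality}

For $g\in C^\infty(\R)$ and $x\in\R^n$, let $j^sg(x)\in\R^{n(s+1)}$ list the numbers $g^{(i)}(x_l)$ with $0\le i\le s$ and $1\le l\le n$. Le Gal calls $g$ \emph{strongly transcendental} if for every tuple $x$ of $n$ distinct reals there is $C$ such that, for all $s$, the field $\Q(x,j^sg(x))$ has transcendence degree at least $n(s+2)-C$.

\begin{fct}\label{fct:legal}
If $g$ is strongly transcendental, then the expansion of the real field by $\exp$ and the restriction of $g$ to a compact interval is o-minimal.
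\end{fct}

Without $\exp$, this is the main theorem of \cite{LG}. The choice of interval is immaterial, since rational affine changes of variable preserve the hypothesis. By \cite{Spe}, one can add $\exp$ to any o-minimal structure.

The second criterion is the theorem of the complement \cite{Wil}, in the form given by Karpinski and Macintyre \cite{KM}; see also \cite{BS}. We write $b_0$ for the number of connected components.

\begin{fct}\label{fct:complement}
For $n\ge1$, let $\cS_n$ be a collection of subsets of $\R^n$. Suppose that $\cS=(\cS_n)_n$ contains the semialgebraic sets and is closed under finite intersections, Cartesian products and linear bijections. Suppose also that for each $A\in\cS_n$:
\begin{enumerate}
\item $b_0(A\cap L)$ is bounded as $L$ ranges over the affine subspaces of $\R^n$;
\item there is $N\ge n$ such that, for every finite $s$, the set $A$ is the projection of the zero set of a $C^s$ function $\R^N\to\R$ whose graph lies in $\cS_{N+1}$.
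\end{enumerate}
Then the structure generated by $\cS$ is o-minimal.
\end{fct}

\section{Mixed networks I}

In this section we construct the unlearnable networks. They will compute $H(wx)$ for a function $H$ of the following kind.

\begin{dfn}
A function $H$ defined near $0$ is \emph{universal} if, for all disjoint compact sets $A_+,A_-\subseteq\R\setminus\{0\}$, there are arbitrarily small $w>0$ such that $H(wx)>0$ on $A_+$ and $H(wx)<0$ on $A_-$.
\end{dfn}

This property depends only on the germ of $H$ at $0$, and is preserved under multiplication by a nonzero constant.

\begin{lem}\label{lem:learn}
Let $H\colon\R\to\R$ be Borel and universal. The class of functions $x\mapsto\mathbf 1[H(wx)>0]$ shatters every finite subset of $\R\setminus\{0\}$. Moreover, let inputs be uniform on $[0,1]$. For every learning rule, sample size $k$ and $\gamma<1/2$, some target in the class makes the expected error of the rule exceed $\gamma$.
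\end{lem}

\begin{proof}
The first claim is immediate. For the second, cut $[0,1]$ into $N$ equal intervals, and take in the interior of each a closed subinterval of relative length $1-1/N$. Label the subintervals by independent fair coins, and choose a target that realizes the labels. With probability at least $1-(2k+1)/N$, the $k$ sample points and the test point all fall in subintervals, and the subinterval of the test point contains no sample point. On this event the rule errs with probability $1/2$. Now take $N$ large.
\end{proof}

A smooth function is \emph{flat} at a point if it vanishes there with all its derivatives.

\begin{lem}\label{lem:h}
There are $h\in C^\infty(\R)$, flat at $0$, and a continuous $\rho\colon\R\setminus\{0\}\to(0,\infty)$, such that every $H$ with $|H-h|\le\rho$ on a punctured neighborhood of $0$ is universal.
\end{lem}

\begin{proof}
List the pairs $(A_+^i,A_-^i)$ of disjoint finite unions of compact rational intervals in $\R\setminus\{0\}$, each pair infinitely often. It suffices to treat these pairs. Take $h_i\in C_c^\infty(\R\setminus\{0\})$ equal to $\pm1$ on $A^i_\pm$. Choose positive $w_i\to0$ so that the supports of the functions $h_i(t/w_i)$ are pairwise disjoint, the $i$-th lying in $[-1/i,1/i]$. Choose $c_i>0$ so that $c_ih_i(t/w_i)$ has $C^i$ norm at most $2^{-i}$. Then $h(t)=\sum_ic_ih_i(t/w_i)$ is smooth and flat at $0$. The supports are locally finite in $\R\setminus\{0\}$, so we can take $\rho$ smaller than $c_i$ on the $i$-th support.
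\end{proof}

The next lemma is Le Gal's genericity argument, with some Taylor series prescribed.

\begin{lem}\label{lem:generic}
Let $E\subseteq\R$ be finite and let $\rho'\colon\R\setminus E\to(0,\infty)$ be continuous. Let $\cU$ be the set of $u\in C^\infty(\R)$ that are flat on $E$ and satisfy $|u|\le\rho'$ off $E$. Suppose that $g_0\in C^\infty(\R)$ and that the numbers $g_0^{(i)}(x)$, for $x\in E$ and $i\ge0$, are algebraically independent over $\Q$. Then $g_0+u$ is strongly transcendental for a comeagre set of $u\in\cU$.
\end{lem}

Note that $\cU$ is a nonempty closed subset of the Fr\'echet space $C^\infty(\R)$, so Baire's theorem applies to it.

\begin{proof}
Let $K$ be the countable field generated by the given numbers. Fix $n\ge1$ and $s\ge0$, and put $D=n(s+1)$. Let $W\subseteq\R^D$ be an algebraic set defined over $K$ with $\dim W<D-n$. Let $C$ be a compact set of $n$-tuples of distinct points of $\R\setminus E$. The set of $u\in\cU$ with
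\begin{equation}\label{eq:avoid}
 j^s(g_0+u)(C)\cap W=\emptyset
\end{equation}
is open. We check that it is dense.

Take $\xi\in C_c^\infty(\R\setminus E)$ equal to $1$ near all coordinates of points of $C$. Given $u\in\cU$ and $0<c<1$, the function $cu+\xi p$ lies in $\cU$ for every sufficiently small polynomial $p$ of degree $<D$. By Hermite interpolation, $p\mapsto j^sp(x)$ is a linear bijection onto $\R^D$, and it depends smoothly on the tuple $x$ of distinct points. Hence the polynomials $p$ for which $cu+\xi p$ violates \eqref{eq:avoid} form a smooth image of $C\times W$. This is a null set, since $n+\dim W<D$. Density follows.

Countably many choices of $n,s,W,C$ suffice to cover all cases. So for comeagre many $u$, the function $g=g_0+u$ has the following property: for any $n$ distinct points outside $E$, the tuple $j^sg(x)$ has transcendence degree at least $ns$ over $K$. The derivatives of $g$ at points of $E$ lie in $K$ and are independent over $\Q$. Thus for any $n$ distinct reals, $j^sg(x)$ has transcendence degree at least $ns=n(s+2)-2n$ over $\Q$.
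\end{proof}

Now let $f$ be analytic and differentially transcendental on an open interval containing $[a,b]$. For each nonzero polynomial $Q$ over $\Q$, the analytic function $Q(f,f',\dots,f^{(s)})$ has countably many zeros. So there is $x_0\in(a,b)$ at which $f(x_0),f'(x_0),\dots$ are algebraically independent over $\Q$. In particular $f'(x_0)\ne0$, and we put
\[
 \alpha=1/f'(x_0),\qquad \beta=-\alpha f(x_0).
\]

Choose $g_0\in C^\infty(\R)$ with $g_0(t)=f(x_0+t)+h(t)$ near $0$. Lemma \ref{lem:generic}, with $E=\{0\}$ and $\rho'=\rho$, gives a strongly transcendental $g=g_0+u$. By Lemma \ref{lem:h}, the function $g(t)-f(x_0+t)$ is universal.

It remains to turn $g$ into a sigmoid. Fix a smooth function $\chi$, definable from $\exp$, supported in $[-1,1]$ and equal to $1$ near $0$. For $0<r<1$ let
\[
 \sigma(t)=\tanh t+\chi(t/r)\bigl(\alpha g(t)+\beta-\tanh t\bigr).
\]
This function is o-minimal by Fact \ref{fct:legal}. The last factor vanishes at $0$ together with its derivative, so $\sigma'=\tanh'+O(r)$ on $[-r,r]$. Hence $\sigma$ is strictly increasing for small $r$. Near $0$ we have
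\[
 \sigma(t)-\alpha f_{[a,b]}(x_0+t)-\beta=\alpha\bigl(g(t)-f(x_0+t)\bigr),
\]
so the left side is universal. With Lemma \ref{lem:learn}, this proves the following.

\begin{thm}\label{thm:example}
Let $f$ be analytic and differentially transcendental on an open interval containing $[a,b]$, and let $r>0$. There are constants $\alpha,\beta,x_0$ and a strictly increasing o-minimal $C^\infty$ function $\sigma$, equal to $\tanh$ outside $[-r,r]$, such that the one-weight network
\[
 x\longmapsto\mathbf 1\bigl[\sigma(wx)>\alpha f_{[a,b]}(x_0+wx)+\beta\bigr]
\]
shatters every finite subset of $\R\setminus\{0\}$. Under the uniform distribution on $[0,1]$, every learning rule has worst-case expected error at least $1/2$ on this class, at every sample size.
\end{thm}

Sharing the weight is not essential: if all seven coefficients of this network are made trainable, the class only grows.

The same lemmas show that the hypothesis of Fact \ref{fct:density} cannot be checked on pairs of activations, or on subfamilies of any bounded size.

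\begin{prp}
For every $n\ge2$ there are strictly increasing $C^\infty$ functions $\sigma_1,\dots,\sigma_n$, equal to $\tanh$ outside $[-1,1]$, such that any $n-1$ of them are definable in a common o-minimal structure, while $\sigma_1+\dots+\sigma_{n-1}-(n-1)\sigma_n$ is universal.
\end{prp}

\begin{proof}
Let $E=\{1,\dots,n\}$. By Borel's theorem, choose $g_0\in C^\infty(\R)$ whose derivatives at $1,\dots,n-1$ are algebraically independent, and define it near $n$ so that $\sum_lg_0(l+t)=h(t)$ for small $t$. The derivatives at any $n-1$ points of $E$ are then independent. For each $l$, change $g_0$ within distance $1/4$ of $l$ to get a function $g_l$ whose derivatives on all of $E$ are independent.

Take $\rho'$ with $\rho'(l+t)=\rho(t)/n$ for small $t\neq0$. By Lemma \ref{lem:generic}, a single $u\in\cU$ makes all of $g_1+u,\dots,g_n+u$ strongly transcendental. Put $G_l(t)=\chi(4t)(g_0+u)(l+t)$. The functions $G_i$ with $i\ne l$ are definable from $\exp$ and a restriction of $g_l+u$. The sum $\sum_lG_l$ is universal by Lemma \ref{lem:h}. For small $c>0$, take $\sigma_l=\tanh+cG_l$ for $l<n$ and $\sigma_n=\tanh-cG_n/(n-1)$.
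\end{proof}

\section{Mixed networks II}

We now show that differential transcendence is what makes Theorem \ref{thm:example} possible. The two directions together give our main theorem.

\begin{thm}\label{thm:main}
Let $f$ be analytic on an open interval $I$.
\begin{enumerate}
\item If $f$ is differentially transcendental, then for every $[a,b]\subseteq I$ there is an o-minimal sigmoid $\sigma$ such that some one-weight network with activations $f_{[a,b]}$ and $\sigma$ is not PAC learnable.
\item If $f$ is differentially algebraic, there is a closed discrete subset $Z$ of $I$ such that $(\cR,f_{[a,b]})$ is o-minimal for every $[a,b]\subseteq I\setminus Z$ and every o-minimal $\cR$. Every network with $m$ weights, whose activations are $f_{[a,b]}$ or definable in $\cR$, then has VC-density at most $m$ and satisfies \eqref{eq:bound}.
\end{enumerate}
\end{thm}

Part (2) will follow from the next statement.

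\begin{thm}\label{thm:ode}
Let $\cR$ be o-minimal, let $\Omega\subseteq\R\times\R^d$ be open, and let $P\colon\Omega\to\R^d$ be $C^\infty$ and definable in $\cR$. If $F\colon[a,b]\to\R^d$ has its graph in $\Omega$ and satisfies $F'(t)=P(t,F(t))$, then $(\cR,F)$ is o-minimal.
\end{thm}

From now on we fix $\cR$, and ``definable'' refers to it.

\subsection{Maps with almost definable derivative}

Let $Y\subseteq\R^N$ be a $C^1$ submanifold. An $\R^c$-valued \emph{form} on $Y$ is a continuous map $\omega\colon Y\to\Hom(\R^N,\R^c)$. A $C^1$ map $\varphi\colon Y\to\R^c$ is \emph{$\theta$-close} to $\omega$ if, in the Euclidean norm,
\[
 |D\varphi(y)u-\omega(y)u|\le\theta\,|\omega(y)u|\qquad\text{for all }y\in Y,\ u\in T_yY.
\]
For $\theta<1$, the maps $D\varphi(y)$ and $\omega(y)$ then have the same kernel on $T_yY$. We do not assume that $\varphi$ is definable.

\begin{prp}\label{prp:rolle}
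For every $j\ge0$ there is $\theta_j\in(0,1)$ with the following property. Let $(Y_\lambda,\omega_\lambda)$ be a definable family of $j$-dimensional $C^1$ submanifolds of $\R^N$, equipped with $\R^j$-valued forms that are injective on all tangent spaces. Then there is $B$ such that, for every $\lambda$, every map $\varphi\colon Y_\lambda\to\R^j$ that is $\theta_j$-close to $\omega_\lambda$ has at most $B$ points in each fiber.
\end{prp}

Here is the idea. On a cube, the number of preimages of a point is a topological degree. We attach cones to pieces of the boundary until we obtain a cycle, in the spirit of the signed decompositions of a polytope into cones. Each cone is chosen transversal to its own piece, so that its contribution to the degree can be bounded by induction. We first select the directions of the cones.

Let $T\subseteq\R^j$ be a subspace and $J$ a finite set of unit vectors. Call $(T,J)$ \emph{$\eta$-independent} if
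\[
 \Bigl|u+\sum_{v\in J}s_vv\Bigr|\ge\eta\Bigl(|u|+\sum_{v\in J}|s_v|\Bigr)\qquad\text{for all }u\in T,\ s\in\R^J.
\]
This condition on $T$ is closed and semialgebraic, and it passes to subspaces.

\begin{lem}\label{lem:directions}
Let $j\ge1$. There are disjoint finite sets $V_0,\dots,V_{j-1}$ of unit vectors in $\R^j$, and numbers $0<\eta_0\le\dots\le\eta_j=1$, such that every subspace $T$ of dimension $k<j$ is \emph{suited} by some $v\in V_k$ in the following sense. Whenever $J\subseteq\bigcup_{i>k}V_i$ has $j-k-1$ elements and $(T,J)$ is $\eta_{k+1}$-independent, the pair $(T,J\cup\{v\})$ is $\eta_k$-independent.
\end{lem}

\begin{proof}
Use downward induction on $k$. Fix a subspace $T_0$ of dimension $k$. The sets $J$ as above for which $(T_0,J)$ is $\eta_{k+1}$-independent give finitely many hyperplanes $T_0+\spn J$. Choose a unit vector $v$ outside these hyperplanes and outside $\bigcup_{i>k}V_i$. For $T$ in a neighborhood of $T_0$, no further $J$ becomes $\eta_{k+1}$-independent, because the condition is closed. On a smaller neighborhood, all the pairs $(T,J\cup\{v\})$ in question are $\eta$-independent for a single $\eta>0$. Finitely many such neighborhoods cover the Grassmannian, and they give $V_k$ and $\eta_k$.
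\end{proof}

\begin{proof}[Proof of Proposition \ref{prp:rolle}]
We use induction on $j$. For $j=0$ the statement is uniform finiteness, and we take $\theta_0=1/2$. For $j\ge1$, take $V_k$ and $\eta_k$ from Lemma \ref{lem:directions}, and put
\[
 V=V_0\cup\dots\cup V_{j-1},\qquad \theta_j=\eta_0\min_{k<j}\theta_k.
\]

\emph{Step 1: reduction to a cube.}
The map $\varphi$ is a local diffeomorphism. If one fiber has more than $B$ points, so do all nearby fibers. It therefore suffices to bound $|\varphi^{-1}(p)|$ for almost every $p$. Definable sets of dimension $<j$ have null images and can be discarded. By cell decomposition we may thus assume $Y_\lambda=(0,1)^j$, after pulling back $\varphi$ and $\omega_\lambda$.

Any finite subset of $(0,1)^j$ lies in the interior of some cube $[t,1-t]^j$ with $t>0$. Adding $t$ to the parameters and rescaling, we reach the following situation. On a neighborhood of $Y=[0,1]^j$, the form $\omega=\omega_\lambda$ is a continuous invertible matrix function and $\varphi$ is $\theta_j$-close to it. We must bound $|Y\cap\varphi^{-1}(p)|$ for almost every $p$. We suppress $\lambda$ from the notation.

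\emph{Step 2: a colored stratification.}
We define closed sets
\[
 Y=Z_j\supseteq Z_{j-1}\supseteq\dots\supseteq Z_0\supseteq Z_{-1}=\emptyset,\qquad \dim Z_k\le k,
\]
such that each $M_k=Z_k\setminus Z_{k-1}$ is a $k$-dimensional $C^1$ submanifold or is empty. Let $Z_{j-1}$ be the boundary of the cube.

Suppose that $k<j$ and that $Z_k$ has been defined. Let $G$ be the set of points near which $Z_k$ is a $k$-dimensional $C^1$ submanifold. The \emph{color} $v(y)$ of $y\in G$ is the first vector of $V_k$, in a fixed order, that suits $\omega(y)T_yG$. Call $y\in Z_k$ \emph{bad} if $y\notin G$, or the color is not locally constant at $y$, or Whitney's condition (a) for $G$ and $M_{k+1}$ fails at $y$. Let $Z_{k-1}$ be the closure of the set of bad points. By cell decomposition and Fact \ref{fct:tame}(2), $\dim Z_{k-1}<k$.

These definitions are first order and uniform in $\lambda$. By Fact \ref{fct:tame}(1), we can triangulate $Y$ compatibly with all the $Z_k$, using a bounded number of simplices. Below, simplices are relatively open and are identified with their images in $Y$. A $k$-simplex contained in $Z_k$ is an open subset of $M_k$. Every simplex $\Delta$ contained in some $M_k$ with $k<j$ has a constant color $v(\Delta)\in V_k$. Orient the $j$-simplices as $\R^j$ is oriented, orient the others arbitrarily, and write $[\Delta':\Delta]$ for the incidence numbers.

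\emph{Step 3: attaching cones.}
Let $\Lambda$ be the exterior algebra over $\mathbb Z$ on generators $e_v$, $v\in V$. It has a basis of monomials $e_J$, $J\subseteq V$. Let $\partial$ be the antiderivation of $\Lambda$ with $\partial e_v=1$, so that
\[
 \partial(e_v\wedge b)=b-e_v\wedge\partial b.
\]
Put $a_\Delta=1$ for every $j$-simplex. For a $k$-simplex $\Delta$ with $k<j$, define by downward recursion
\[
 b_\Delta=\sum_{\dim\Delta'=k+1}[\Delta':\Delta]\,a_{\Delta'},\qquad
 a_\Delta=\begin{cases}(-1)^{k+1}e_{v(\Delta)}\wedge b_\Delta&\text{if }\Delta\subseteq M_k,\\0&\text{otherwise.}\end{cases}
\]
If $e_J$ occurs in $a_\Delta$, then $J$ consists of one vector from each of $V_k,\dots,V_{j-1}$. The coefficients are bounded in terms of the number of simplices. We claim that:
\begin{enumerate}
\item[(i)] $b_\Delta=0$ unless $\Delta\subseteq M_k$;
\item[(ii)] $\partial a_\Delta=(-1)^{k+1}b_\Delta$;
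\item[(iii)] if $e_J$ occurs in $a_\Delta$ and $y\in\Delta$, then $(\omega(y)T_yM_k,J)$ is $\eta_k$-independent.
\end{enumerate}

For $k=j-1$, claim (i) says that the boundary of the fundamental chain of $Y$ lies on the boundary of $Y$. Claim (ii) holds because $b_\Delta$ is an integer, and (iii) holds by the choice of the color.

Let $k<j-1$, and assume the claims in dimension $k+1$. Since the simplicial boundary operator has square zero,
\begin{equation}\label{eq:dd}
 \sum_{\dim\Delta'=k+1}[\Delta':\Delta]\,b_{\Delta'}=0.
\end{equation}
For (i), suppose that $\Delta\not\subseteq M_k$. Then $\Delta$ is disjoint from $Z_k$, because $\dim Z_{k-1}<k$. If $\Delta$ is also disjoint from the closed set $Z_{k+1}$, it is not a face of any simplex in $M_{k+1}$, so $b_\Delta=0$. Otherwise $\Delta\subseteq M_{k+1}$. The color is locally constant on $M_{k+1}$, so every $\Delta'\subseteq M_{k+1}$ that has $\Delta$ as a face has color $v(\Delta)$. The $(k+1)$-simplices outside $M_{k+1}$ have $a_{\Delta'}=b_{\Delta'}=0$. Hence $b_\Delta$ is $\pm e_{v(\Delta)}$ times the sum in \eqref{eq:dd}, and it vanishes.

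Next, \eqref{eq:dd} and (ii) in dimension $k+1$ give $\partial b_\Delta=0$. Together with (i), this proves (ii).

For (iii), write $J=J'\cup\{v(\Delta)\}$, where $e_{J'}$ occurs in $a_{\Delta'}$ for some $\Delta'\subseteq M_{k+1}$ that has $\Delta$ as a face. Take $y_i\in\Delta'$ tending to $y$, such that $T_{y_i}M_{k+1}$ tends to some $T$. Since $\omega$ is continuous and invertible, $(\omega(y)T,J')$ is $\eta_{k+1}$-independent. Whitney's condition gives $T_yM_k\subseteq T$, so $(\omega(y)T_yM_k,J')$ is $\eta_{k+1}$-independent too. As $v(\Delta)$ suits $\omega(y)T_yM_k$, claim (iii) follows.

\emph{Step 4: the cycle.}
The orthant $O=[0,\infty)^V$ is the union of the cells
\[
 O_J=\{s: s_v>0\text{ exactly when }v\in J\}.
\]
Orient each half-line towards $0$. The cellular chain complex of $O$, relative to infinity, is then $(\Lambda,\partial)$. By (ii), the $j$-chain $z=\sum_\Delta\Delta\times a_\Delta$ in $Y\times O$ has boundary
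\[
 \sum_{\dim\Delta<j}\Delta\times\bigl(b_\Delta+(-1)^{\dim\Delta}\partial a_\Delta\bigr)=0.
\]
Let $W$ be the closure of the union of the cells $\Delta\times O_J$ that occur in $z$. Define
\[
 \Phi\colon W\to\R^j,\qquad \Phi(y,s)=\varphi(y)+\sum_{v\in V}s_vv.
\]
Every $J$ that occurs is linearly independent by (iii), and $Y$ is compact, so $\Phi$ is proper. It extends to a map from the one-point compactification $W^+$, a finite cell complex of dimension $j$, to the sphere $S^j$. Let $\kappa$ be the image of $z$ in $H_j(S^j,\infty)=\mathbb Z$.

\emph{Step 5: computing the degree.}
Consider a cell $\Delta\times O_J$ of $z$ with $\dim\Delta=k<j$. Let $L$ be the orthogonal projection of $\R^j$ onto $J^\perp\cong\R^k$. Let $M_{k,J}$ be the interior in $M_k$ of the set where $(\omega(y)T_yM_k,J)$ is $\eta_k$-independent. These manifolds form a definable family, and $\Delta\subseteq M_{k,J}$ by (iii). For $u$ tangent to $M_{k,J}$ we have $|L\omega u|\ge\eta_0|\omega u|$, and so
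\[
 |L\,D\varphi\,u-L\omega u|\le\theta_j|\omega u|\le\theta_k|L\omega u|.
\]
Thus $L\circ\varphi$ is a local diffeomorphism on $M_{k,J}$, and by induction its fibers have bounded size. Now $\Phi(y,s)=p$ implies $L\varphi(y)=Lp$, and on the cell $y$ determines $s$. It follows that $\Phi$ is a local diffeomorphism on the cell, with fibers of bounded size.

Almost every $p\in\R^j$ lies outside the images of the cells of $W$ of dimension $<j$. For such $p$, excision expresses $\kappa$ as the sum, over the points of $\Phi^{-1}(p)$, of the local degree $\pm1$ times the coefficient in $z$ of the cell containing the point. The cells just considered contribute at most some $B'$ in absolute value, where $B'$ does not depend on $\lambda$, $\varphi$ or $p$. The remaining cells are the $j$-simplices of $Y\times\{0\}$. They have coefficient $1$, and $\det D\varphi$ has a constant sign $\epsilon$ on $Y$. Therefore
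\[
 \bigl|\kappa-\epsilon\,|Y\cap\varphi^{-1}(p)|\bigr|\le B'\qquad\text{for almost every }p.
\]
Taking $p$ outside the compact set $\varphi(Y)$ gives $|\kappa|\le B'$. So $|Y\cap\varphi^{-1}(p)|\le2B'$ for almost every $p$.
\end{proof}

\subsection{Connected components}

The passage from points to components is the usual one in Pfaffian geometry \cite{Kho,Spe}.

\begin{prp}\label{prp:components}
For every $c\ge1$ there is $\theta(c)>0$ with the following property. Let $\omega$ be a definable $\R^c$-valued form on an open set $U\subseteq\R^N$, and let $\pi\colon U\to\R^c$ be $\theta(c)$-close to $\omega$. Then for every definable $X\subseteq U$, the numbers $b_0(X\cap\pi^{-1}(p))$, $p\in\R^c$, are bounded.
\end{prp}

\begin{proof}
By compactness of Grassmannians, there is $\mu\in(0,1]$ such that every subspace $T\subseteq\R^c$ admits a coordinate projection $L\colon\R^c\to\R^{\dim T}$ with $|Lu|\ge\mu|u|$ on $T$. Put $\theta(c)=\mu\min_{j\le c}\theta_j$.

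We use induction on $j=\dim X$, the case $j=0$ being trivial. Since $b_0$ is subadditive, we may split $X$ into finitely many parts and discard those of smaller dimension. So assume that $X$ is a $C^1$ cell and that $\omega$ has constant rank $r$ on its tangent spaces.

If $r=j$, we may also assume that one projection $L$ serves all the spaces $\omega(y)T_yX$. Then $L\circ\pi$ is $\theta_j$-close to $L\omega$ on $X$, and Proposition \ref{prp:rolle} bounds the size of the fibers.

If $r<j$, take a definable $C^1$ diffeomorphism $\psi\colon\R^j\to X$. The map $\pi\circ\psi$ has constant rank $r$. Its fibers are closed $C^1$ submanifolds of $\R^j$, with tangent spaces
\[
 K_x=\ker\bigl(\omega(\psi(x))D\psi(x)\bigr).
\]
The set $\{(x,q):x-q\perp K_x\}$ is definable of dimension $j+r<2j$. So for some $q$, the set $C=\{x:x-q\perp K_x\}$ has dimension $<j$. Each component of each fiber has a point nearest to $q$, and this point lies in $C$. Hence
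\[
 b_0(X\cap\pi^{-1}(p))\le b_0(\psi(C)\cap\pi^{-1}(p)),
\]
and the induction hypothesis applies.
\end{proof}

\subsection{Differential equations}

\begin{proof}[Proof of Theorem \ref{thm:ode}]
Let $\Gamma\subseteq\Omega$ be the graph of $F$. We first claim that for every definable family $X_\lambda\subseteq\R^n\times(\R^{1+d})^l$, $\lambda\in\R^e$,
\begin{equation}\label{eq:uniform}
 \sup_\lambda\, b_0\bigl(X_\lambda\cap(\R^n\times\Gamma^l)\bigr)<\infty.
\end{equation}

Put $c=e+dl$. Given $t_0\in[a,b]$, let $\pi_0(t,y)$ be the value at time $t_0$ of the solution through $(t,y)$. This map is defined and smooth near $(t_0,F(t_0))$. It is constant along solutions, so
\[
 D\pi_0=\frac{\partial\pi_0}{\partial y}\,\bigl(dy-P(t,y)\,dt\bigr).
\]
The matrix $\partial\pi_0/\partial y$ is the identity when $t=t_0$. Hence, on a small open box $U_0\subseteq\Omega$ around $(t_0,F(t_0))$, the map $\pi_0$ is $\theta(c)$-close to the definable form $dy-P\,dt$. By uniqueness of solutions,
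\[
 \Gamma\cap U_0=\{(t,y)\in U_0: a\le t\le b,\ \pi_0(t,y)=F(t_0)\}.
\]

Cover $\Gamma$ by finitely many such boxes. Choose any $l$ of them, $U_1,\dots,U_l$, repetitions allowed, with their maps $\pi_1,\dots,\pi_l$. On $U=\R^{e+n}\times U_1\times\dots\times U_l$, the map $\pi=(\lambda,\pi_1,\dots,\pi_l)$ is $\theta(c)$-close to the definable form
\[
 \bigl(d\lambda,\ dy_1-P(t_1,y_1)\,dt_1,\ \dots,\ dy_l-P(t_l,y_l)\,dt_l\bigr).
\]
Apply Proposition \ref{prp:components} to the part of the total space of the family that lies in $U$ and has all $t_i\in[a,b]$. Summing over the choices of boxes gives \eqref{eq:uniform}.

Now let $\cS_n$ consist of the sets
\[
 A=\{x\in\R^n:(x,q)\in X\text{ for some }q\in\Gamma^l\},
\]
with $l\ge0$ and $X$ definable. The collection $\cS$ contains $\Gamma$ and all definable sets. It is closed under finite intersections, products and linear bijections. The affine subspaces of $\R^n$ form a definable family, and projection does not increase $b_0$. So \eqref{eq:uniform} gives condition (1) of Fact \ref{fct:complement}.

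For condition (2), write $X$ as the projection of a closed definable set $X'$ along one more coordinate $u$. This can be done cell by cell: a cell $C$ that is not closed is the projection of the closed set $\{(p,u):p\in\overline C,\ u\cdot\operatorname{dist}(p,\overline C\setminus C)=1\}$. By Fact \ref{fct:tame}(3), for every $s$ the set $X'$ is the zero set of a definable $C^s$ function $H_s$. Put
\[
 t(r)=\frac{a+b}2+\frac{(b-a)r}{1+r^2},\qquad \gamma(r)=\bigl(t(r),F(t(r))\bigr).
\]
The map $\gamma$ is $C^\infty$ on $\R$, with image $\Gamma$. So $A$ is the projection of the zero set of
\[
 (x,r_1,\dots,r_l,u)\longmapsto H_s(x,\gamma(r_1),\dots,\gamma(r_l),u).
\]
This is a $C^s$ function on $\R^{n+l+1}$ whose graph lies in $\cS$. By Fact \ref{fct:complement}, $(\cR,F)$ is o-minimal.
\end{proof}

\begin{proof}[Proof of Theorem \ref{thm:main}]
Part (1) is contained in Theorem \ref{thm:example}. For (2), choose a nonzero polynomial $Q(t,y_0,\dots,y_s)$ that vanishes along $F=(f,f',\dots,f^{(s)})$, with $s$ minimal, and then with minimal degree in $y_s$. By minimality, $S=\partial Q/\partial y_s$ does not vanish identically along $F$. So the zero set $Z$ of the analytic function $S(t,F(t))$ is closed and discrete in $I$. Differentiating $Q(t,F(t))=0$ shows that on $I\setminus Z$, the map $F$ solves
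\[
 y_i'=y_{i+1}\quad(i<s),\qquad
 y_s'=-\frac1S\Bigl(\frac{\partial Q}{\partial t}+\sum_{i<s}y_{i+1}\frac{\partial Q}{\partial y_i}\Bigr).
\]
This system is smooth and semialgebraic on $\{S\ne0\}$. Theorem \ref{thm:ode} shows that $(\cR,f_{[a,b]})$ is o-minimal whenever $[a,b]\subseteq I\setminus Z$. The rest is Fact \ref{fct:density}.
\end{proof}

Since $\cR$ is arbitrary, part (2) can be iterated, and any number of such activations can be added at once. Theorem \ref{thm:main} also has a purely model theoretic reading: an analytic function has a restriction that is definable in every \emph{maximal} o-minimal structure if and only if it is differentially algebraic. The ``only if'' direction parallels Boshernitzan's theorem that a germ lying in every maximal Hardy field is differentially algebraic \cite{Bos}. We do not know whether the set $Z$ can always be taken empty. Our proof uses the flow of the equation, which is not available at a singular point.

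\begin{thebibliography}{RSW03}

\bibitem[Bin24]{Bin} G. Binyamini, \emph{Log-Noetherian functions}, arXiv:2405.16963.

\bibitem[Bos82]{Bos} M. Boshernitzan, \emph{New ``orders of infinity''}, J. Analyse Math. 41 (1982), 130--167.

\bibitem[BS04]{BS} A. Berarducci and T. Servi, \emph{An effective version of Wilkie's theorem of the complement and some effective o-minimality results}, Ann. Pure Appl. Logic 125 (2004), 43--74.

\bibitem[vdD98]{vdD} L. van den Dries, \emph{Tame topology and o-minimal structures}, Cambridge University Press, 1998.

\bibitem[DM96]{vdDM} L. van den Dries and C. Miller, \emph{Geometric categories and o-minimal structures}, Duke Math. J. 84 (1996), 497--540.

\bibitem[Fre21]{Fre} J. Freitag, \emph{Not Pfaffian}, arXiv:2109.09230.

\bibitem[JL10]{JL} H. R. Johnson and M. C. Laskowski, \emph{Compression schemes, stable definable families, and o-minimal structures}, Discrete Comput. Geom. 43 (2010), 914--926.

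\bibitem[Kho91]{Kho} A. G. Khovanskii, \emph{Fewnomials}, American Mathematical Society, 1991.

\bibitem[KM99]{KM} M. Karpinski and A. Macintyre, \emph{A generalization of Wilkie's theorem of the complement, and an application to Pfaffian closure}, Selecta Math. (N.S.) 5 (1999), 507--516.

\bibitem[K+26]{KCB} A. Kratsios, G. Cousins, H. S\'aez de Oc\'ariz Borde, B. J. Kim and S. Brugiapaglia, \emph{Every feedforward neural network definable in an o-minimal structure has finite sample complexity}, arXiv:2605.07097.

\bibitem[LG10]{LG} O. Le Gal, \emph{A generic condition implying o-minimality for restricted $C^\infty$-functions}, Ann. Fac. Sci. Toulouse Math. (6) 19 (2010), 479--492.

\bibitem[Loi98]{Loi} T. L. Loi, \emph{Verdier and strict Thom stratifications in o-minimal structures}, Illinois J. Math. 42 (1998), 347--356.

\bibitem[RSW03]{RSW} J.-P. Rolin, P. Speissegger and A. J. Wilkie, \emph{Quasianalytic Denjoy--Carleman classes and o-minimality}, J. Amer. Math. Soc. 16 (2003), 751--777.

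\bibitem[Spe99]{Spe} P. Speissegger, \emph{The Pfaffian closure of an o-minimal structure}, J. Reine Angew. Math. 508 (1999), 189--211.

\bibitem[Usv19]{Usv} A. Usvyatsov, \emph{On sample complexity of neural networks}, arXiv:1910.11080.

\bibitem[Wil99]{Wil} A. J. Wilkie, \emph{A theorem of the complement and some new o-minimal structures}, Selecta Math. (N.S.) 5 (1999), 397--421.

\end{thebibliography}

\end{document}
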